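\documentclass[prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\1}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Cas}{\operatorname{Cas}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\rK}{r_{\mathrm{K}}}

\begin{document}

\title{The Second Moment Is All You Need:\\ A Universal Mixing Theorem for Quantum Ans\"atze}
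\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lie algebraic theory of barren plateaus treats a randomly initialized circuit as a Haar random element of its dynamical Lie group. We determine, up to a universal factor, the rate at which this becomes valid. For every circuit with a simple dynamical Lie algebra (DLA) and independent uniform or Gaussian angles, we prove that the spectral gap over \emph{all} representations of the group is at least an absolute constant times the second-moment gap of its defining representation. The constant does not depend on the group, the number of qubits, the generators or the architecture. Hence such a circuit approaches a $t$-design, for every $t$ at once, at essentially its $2$-design rate. When the DLA has polynomial dimension, this rate can be read off from one matrix of polynomial size. As an application, we remove the dependence on $t$ from the rapid mixing theorem of Fontana \emph{et al.} and replace its full basis of generators by a sparse subset.
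\end{abstract}

\maketitle

\section{Introduction}

A parameterized quantum circuit has a barren plateau if its gradients at a random initialization are exponentially small~\cite{mcclean}. Following a conjecture of Larocca \emph{et al.}~\cite{larocca}, Fontana \emph{et al.}~\cite{fontana} and Ragone \emph{et al.}~\cite{ragone} explained this phenomenon through the dynamical Lie algebra (DLA) $\g$ of the circuit. Their formulas describe a circuit that has already mixed on its dynamical group. To apply them, or any other Haar calculation, one needs to know how quickly a given ansatz mixes.

Fontana \emph{et al.} answered this for one model, in which each gate is generated by a random element of a full orthogonal basis of $\g$. Extending an argument of Haah, Liu and Tan~\cite{hlt}, they bounded the spectral gap of the $t$-th moment below by a quantity proportional to $1/t$, for $t$ up to about $\sqrt{\dim\g}$. They left open whether the full basis is needed. Practical ans\"atze, such as the quantum alternating operator ansatz (QAOA), use only a few generators.

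Gaps that do not decay with $t$ are now known for several structured ensembles, notably Haar brickwork circuits and uniformly random Pauli rotations~\cite{chen,bh,df}. The proofs rely on exact algebraic relations among the gates, which a general ansatz need not have. In these examples the gap turns out to be close to its value at $t=2$.

In this work we show that this is a general law. For any ansatz with independent continuous angles and a simple DLA, the gap over all representations and the second-moment gap agree up to an absolute constant. The proof uses no locality, no relations among the generators, and no bound on their number, rank or spectrum.

\section{Results}

\subsection{General Framework}

Let $G$ be a compact, simply connected Lie group whose Lie algebra $\g$ is simple, of dimension $d_\g$. An $n$-qubit circuit with DLA $\g$ is the image of a product of elements of $G$ under a representation $\phi$, so we work in $G$.

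\begin{definition}[Admissible layer]
A \emph{gate} is a random element $We^{sX}$ of $G$, where $W\in G$ is fixed, $X\in\g$ is random with an arbitrary law, and $s$ is uniform on $[-1,1]$ and independent of $X$. An \emph{elementary layer} is a finite product of independent gates. A probability measure on $G$ is \emph{admissible} if it is a weak limit of laws of elementary layers.
\end{definition}

Every symmetric unimodal law on $\mathbb R$ is a mixture of uniform laws on intervals with a common center. Therefore a layer $\prod_k e^{\theta_kH_k}$ of a periodic ansatz is admissible whenever its angles are independent and, for example, uniform on arbitrary intervals or Gaussian. The generators may be fixed or drawn independently, they need not be periodic, and fixed elements of $G$ may be inserted anywhere. The Haar measure of a closed connected subgroup is also admissible, because it is the limit of long products of gates with $X$ Gaussian in the Lie algebra of that subgroup.

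\subsection{Representation Theoretic Notation}

All representations are finite dimensional, complex and unitary, and a representation and its differential share a symbol. If $\g$ is classical, that is, $\mathfrak{su}(N)$, $\mathfrak{so}(N)$ with $N\ge7$, or $\mathfrak{sp}(N)$ with even $N\ge4$, then $V=\mathbb C^N$ is its defining representation. For the five exceptional algebras, $V$ is the adjoint representation and $N=d_\g$.

We write $\|\cdot\|$ for the norm of a vector or the operator norm, and $\|\cdot\|_\F$ for the Frobenius norm. On any matrix algebra, $\tau$ is the normalized trace and $\|A\|_q=\tau(|A|^q)^{1/q}$.

For a probability measure $\nu$ on $G$ and a representation $\psi$, let
\begin{equation}
M_\psi(\nu)=\int_G\psi(g)\,d\nu(g),\qquad \Lambda(\nu,\psi)=\|M_\psi(\nu)-\Pi_\psi\|,
\end{equation}
where $\Pi_\psi$ is the Haar average of $\psi$, that is, the projector onto invariant vectors.

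\begin{definition}[Spectral gaps]
The \emph{second-moment gap} and the \emph{full gap} of $\nu$ are
\begin{equation}
\Delta_2(\nu)=1-\Lambda(\nu,V^{\otimes2}\otimes\bar V^{\otimes2}),\qquad
\Delta(\nu)=1-\sup_\psi\Lambda(\nu,\psi).
\end{equation}
\end{definition}

Thus $\Delta_2$ is the usual gap for unitary, orthogonal or symplectic $2$-designs on $\mathbb C^N$. For $\mathfrak{su}(N)$ it equals the gap in $\Ad\otimes\Ad$, the representation in which Ref.~\cite{fontana} computes the gradient variance.

\subsection{Theory of Mixing for Admissible Layers}

Our main result is the following.

\begin{theorem}[Universal mixing]\label{thm:main}
There is an absolute constant $c>0$ such that, for every compact simple Lie algebra $\g$ and every admissible measure $\nu$ on $G$,
\begin{equation}
c\,\Delta_2(\nu)\le\Delta(\nu)\le\Delta_2(\nu).
\end{equation}
\end{theorem}

The full gap controls every moment in every realization $\phi$ of the group. It therefore controls convergence to designs, and also the statistics of the gradient.

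\begin{corollary}[Designs and gradients]\label{cor:design}
Let $U$ be an $n$-qubit circuit made of $L$ independent layers with admissible law $\nu$, and put $\zeta=e^{-c\Delta_2(\nu)L}$. The following hold for every $t\ge1$.
\begin{enumerate}
\item The operator $\E[U^{\otimes t}\otimes\bar U^{\otimes t}]$ is within $\zeta$ of its Haar value on $\phi(G)$ in operator norm. In particular, $U$ is a $t$-design on $\phi(G)$ with diamond-norm error $\alpha$ after $O\big((nt+\log(1/\alpha))/\Delta_2(\nu)\big)$ layers.
\item Let $H,iO\in\phi(\g)$, let $\rho$ be a state with orthogonal projection $\rho_\g$ onto $i\phi(\g)$, and let $U_\pm$ be independent copies of $U$. The $t$-th moment of the gradient $\Tr(U_-\rho U_-^\dagger[H,U_+^\dagger OU_+])$ is within $2\zeta\,(\|\ad_H\|\,\|O\|_\F\|\rho_\g\|_\F)^t$ of its Haar value.
\end{enumerate}
\end{corollary}

\subsection{Interpretation of Results}

For a universal ansatz, with $\g=\mathfrak{su}(2^n)$, a second-moment gap is the standard route to a barren plateau. By Theorem~\ref{thm:main}, any such gap already gives $t$-designs at a depth linear in $t$, with no upper limit on $t$.

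For an ansatz with polynomial DLA, the moment operators on $n$ qubits are exponentially large, and there are infinitely many of them. The theorem reduces them all to one matrix of size $N^4=O(d_\g^2)$. An arbitrary set of generators has an inverse polynomial full gap exactly when this matrix does.

The statement cannot be strengthened in the following ways.
\begin{itemize}
\item Some continuity of the angles is necessary. The uniform measure on the Clifford group has $\Delta_2=1$ and $\Delta=0$.
\item The first moment does not suffice. For $N\ge3$, the Haar measure of $\mathrm{SO}(N)\subset\mathrm{SU}(N)$ is an admissible exact $1$-design with $\Delta=0$.
\item One cannot take $c=1$. For random Pauli rotations, $\Delta_2\to1/4$ while $\Delta\to1/8$ as $n\to\infty$~\cite{df}.
\end{itemize}

\subsection{Rapid Mixing without a Full Basis}

Let $H_1,\dots,H_{d_\g}$ be an orthogonal basis of $\g$ consisting of periodic generators. The walk of Ref.~\cite{fontana} picks one of them uniformly and rotates by an angle that is uniform over a period. That paper introduces the minimum stable Killing rank
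\begin{equation}
\rK=\min_k\|\ad_{H_k}\|_\F^2/\|\ad_{H_k}\|^2,
\end{equation}
and gives the bound $\Omega(\rK/(t\,d_\g))$ on the gap of the $t$-th moment for $t<\sqrt{d_\g}/2$. We remove the factor $t$, the restriction on $t$, and the need for the whole basis.

\begin{theorem}[Sparse sets of generators]\label{thm:sparse}
There are absolute constants $c',C>0$ such that this walk has $\Delta\ge c'\rK/d_\g$. Moreover, sample $m\ge C(d_\g/\rK)\log d_\g$ basis elements independently and uniformly. With probability at least $1-1/d_\g$, the walk that uses only the sampled generators also has $\Delta\ge c'\rK/d_\g$.
\end{theorem}

For example, the Pauli basis of $\mathfrak{su}(2^n)$ has $\rK\ge d_\g/2$. Rotations about $O(n)$ fixed random Pauli strings therefore have a constant gap in every representation. At least $2n$ strings are needed even to generate the group.

\subsection{Comparison with Previous Approaches}

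The method of Refs.~\cite{hlt,fontana} compares the average of a rotation with the square of its generator and then sums to a Casimir operator. It loses a factor $t$, because in the $t$-th moment a generator has norm of order $t$ but typical size of order $\sqrt t$.

For local circuits with Haar gates, Brown and Viola~\cite{bv} gave early evidence that the rate is independent of $t$. Brand\~ao, Harrow and Horodecki~\cite{bhh} proved bounds polynomial in $1/t$, and Chen \emph{et al.}~\cite{chen} proved bounds independent of $t$ for $t$ up to order $2^{n/2}$. Baer and Haah~\cite{bh} obtained constant gaps in all representations for brickwork circuits and random Pauli rotations, using local-to-global inequalities and the Clifford group. Dong and Fan~\cite{df} computed these gaps exactly, and Ref.~\cite{abh} built depth-one expanders from the Pauli result. For Kac's walk, the gap was determined in Refs.~\cite{janvresse,maslen,ccl}, and Alon and Puder~\cite{ap} study which representations attain the gap for hypergraph walks on $\mathrm U(N)$. These works treat particular families, often with sharp constants that we do not recover. Theorem~\ref{thm:main} applies to every admissible ensemble.

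Two general results are also close to ours. Zeier and Zimbor\'as~\cite{zz} showed that a tensor square detects whether a subalgebra is proper, and Theorem~\ref{thm:main} can be read as a quantitative, dimension-free form of that criterion. Varj\'u~\cite{varju} bounded the gap of an arbitrary measure in a large representation by its gap in finitely many small ones. His bound decays polylogarithmically in the highest weight and has constants that depend on the group.

\section{Discussion}

We have shown that, for circuits with independent continuous angles and a simple DLA, one second-moment calculation determines the mixing rate of all moments up to an absolute constant.

The theorem does not itself bound $\Delta_2$, which can be arbitrarily small even for two rotation axes in $\mathfrak{su}(2)$. Our constant $c$ is very small, and we have not tried to estimate it. If the DLA has several simple ideals, the theorem applies to the image of the circuit in each simple factor, but it says nothing about correlations between factors. Whether a universal constant holds for all semisimple algebras remains open. Initializations with correlated angles are also outside our setting.

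\section{Methods}

\subsection{Slow Vectors and Small Group Elements}

The proof is by contradiction. Suppose that the second moment contracts strongly, but some moment operator has a nontrivial eigenvector $v$ with eigenvalue near $1$. Continuity of the angles gives an element $u$, of any prescribed small size, that almost fixes $v$. We choose the size so that $u$ moves a typical vector by a small but fixed amount. We then show that $v$ looks typical to the observables that detect $u$, which is impossible. The main difficulty is to do this without losing a factor that grows with the dimension.

Let $\check\nu$ be the image of $\nu$ under inversion. Throughout, $\mu=(\check\nu*\nu)^{*m}$, where $\nu$ is the law of an elementary layer. Then $\mu$ is itself the law of an elementary layer, and $M=M_\psi(\mu)$ satisfies $0\preceq M\preceq\1$ for every $\psi$. We fix
\begin{equation}
\eta=2^{-200},\qquad k_0=32(\log_2N)^{1/3},
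\end{equation}
and let $C$ denote absolute constants. The twirl is $\T(A)=\int\psi(g)^\dagger A\psi(g)\,d\mu(g)$. By convexity of the squared norm, for any Hermitian $q$ and any vector $w$,
\begin{equation}\label{eq:jensen}
\|qM^rw\|^2\le\langle w,\T^r(q^2)w\rangle .
\end{equation}
If $v$ is a unit vector with $Mv=\lambda v$, then
\begin{equation}\label{eq:move}
\int\|\psi(g)v-v\|^2\,d\mu^{*r}(g)=2(1-\lambda^r)\le2r(1-\lambda).
\end{equation}
We write $\omega(A)=\langle v,Av\rangle$. Commuting normal operators have a joint law under $\omega$. For a unitary $Z$, the variance $\Var_\omega Z=1-|\omega(Z)|^2$ is unchanged by phases and is at most $\|Zv-v\|^2$.

The first two lemmas supply the element $u$. They are proved in the Appendix, as are Lemmas~\ref{lem:dim}, \ref{lem:product} and~\ref{lem:moments} below.

\begin{lemma}[Small elements]\label{lem:small}
There is an absolute constant $K\ge1$ with the following property. Let $\chi$ be a representation with $\|M_\chi(\mu)\|_2\le1/2$, and put $\ell(g)=\|\chi(g)-\1\|_2$. Let $v$ be a unit vector with $\|M_\psi(\mu)v\|\ge1-\eps$, where $\eps>0$. For every $0<a\le1/4$ there is $u\in G$ with
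\begin{equation}
a\le\ell(u)\le Ka,\qquad\|\psi(u)v-v\|\le K\sqrt\eps .
\end{equation}
\end{lemma}

\begin{lemma}[Small elements of classical groups]\label{lem:classical}
Let $\g$ be classical, $N\ge10$ and $\Lambda(\mu,V\otimes\bar V)\le\eta$. Let $v$ be as in Lemma~\ref{lem:small} and $0<a\le1/(4K)$. There is $u\in G$ with $\|\psi(u)v-v\|\le K\sqrt\eps$ such that, with norms taken on $V$:
\begin{enumerate}
\item[(a)] $u$ acts on $V$ as a phase times a unitary $x$ with $\tau(x)\ge0$ and $a/2\le\|x-\1\|_2\le Ka$;
\item[(b)] $u$ is a central element times $e^{iY}$, where $Y\in i\g$, $a/2\le\|Y\|_2\le2Ka$ and $\|Y\|\le\pi+2Ka$.
\end{enumerate}
\end{lemma}

The next lemma removes the dependence on dimension. In the spirit of Moser iteration~\cite{moser}, it alternates squaring with averaging. The degree of the observable doubles at each step while the averaging time grows sixteenfold, so a very crude bound suffices at the last step.

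For an integer $r\ge1$, put $r_j=16^jr$ and $R_j=r_1+\dots+r_j\le\frac{16}{15}r_j$, with $R_0=0$. Given a Hermitian operator $p$ on a representation space, define
\begin{equation}\label{eq:iteration}
p_0=p,\qquad q_j=\T^{r_j}(p_j)-\tau(p_j)\1,\qquad p_{j+1}=q_j^2 .
\end{equation}

\begin{lemma}[Repeated squaring]\label{lem:square}
Let $w_0,\dots,w_J$ be vectors with $w_{j-1}=M^{r_j}w_j$ and $\|w_j\|\le2^{3r_j}$ for $1\le j\le J$. Suppose that
\begin{equation}\label{eq:conditions}
\|q_j\|_2\le2^{-60r_j}\quad(0\le j\le J),\qquad \|q_Jw_J\|\le2^{56r_J}\|q_J\|_2 .
\end{equation}
Then $\|q_0w_0\|\le2^{-4r}$.
\end{lemma}

\begin{proof}
We show $\|q_jw_j\|\le2^{-4r_j}$ by downward induction. It holds for $j=J$ by \eqref{eq:conditions}. If it holds for $j$, then \eqref{eq:jensen} gives
\begin{align}
\|q_{j-1}w_{j-1}\|^2&\le\langle w_j,q_jw_j\rangle+\|q_{j-1}\|_2^2\|w_j\|^2\nonumber\\
&\le2^{-r_j}+2^{6r_j-120r_{j-1}}=2^{-16r_{j-1}}+2^{-24r_{j-1}}\le2^{-8r_{j-1}} .
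\end{align}
This is the claim for $j-1$.
\end{proof}

We always apply this lemma with $r=\lceil\eps^{-1/2}\rceil$, where $\eps$ is a small absolute constant. The symbol $o(1)$ denotes an error bounded by an absolute function of $\eps$ that tends to zero with $\eps$. The threshold on $N$ is chosen after $\eps$.

\subsection{Representations of Low Degree}

In this subsection and the next, $\g$ is classical. The \emph{degree} of an irreducible representation is the least $k$ such that it occurs in a tensor product of $k$ factors, each equal to $V$ or $\bar V$. The trivial representation has degree $0$, and spin representations have infinite degree.

\begin{lemma}[Dimensions]\label{lem:dim}
An irreducible representation of degree $k\le N/10$ has dimension at least $\binom{\lfloor N/2\rfloor}{k}$.
\end{lemma}

On such a tensor product, define the \emph{size} of a product unitary $Z=\bigotimes_iZ_i$, with given factors, as $s(Z)=(\sum_i\|Z_i-\1\|_2^2)^{1/2}$. It is subadditive under products, and invariant under inversion and under conjugation by $G$.

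\begin{lemma}[Product observables]\label{lem:product}
If $N\ge10$ and $\Delta_2(\mu)\ge1-\eta$, then for all $r\ge1$,
\begin{equation}
\|\T^r(Z)-\tau(Z)\1\|_2^2\le s(Z)^2(\eta^r+2/N).
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:low}
There are absolute constants $\eps>0$ and $N_0$ such that, if $N\ge N_0$ and $\Delta_2(\mu)\ge1-\eta$, then $\Lambda(\mu,\psi)^2\le1-\eps$ for every irreducible $\psi$ of degree at most $k_0$.
\end{proposition}

\begin{proof}
Suppose not.

\emph{Step 1: choosing the representation.} Let $b_j$ be the maximum of $\Lambda(\mu,\psi)^2$ over irreducible $\psi$ of degree at most $j$. Choose $k\ge1$ to maximize $b_k-\eps k/k_0+\eps/k$. The maximum is at least $1-2\eps$, so $k\le3k_0$ and $b_k\ge1-3\eps$. For all $j\ge1$,
\begin{equation}\label{eq:envelope}
b_j\le b_k+\eps(j-k)/k_0+\eps/k-\eps/j .
\end{equation}
In particular $b_j<b_k$ for $j<k$, so $b_k$ is attained by some $\psi$ of degree exactly $k$. Embed $\psi$ in a tensor product of $k$ factors, and take a unit vector $v$ in it with $Mv=\lambda v$ and $\lambda^2=b_k$. Then $\lambda\ge1-3\eps$.

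Divide the factors into $\min(k,8)$ blocks $S_i$ whose sizes differ by at most one. Let $A$ be one block or the union of two, and let $B$ be its complement. Then $|A|\le2k/5$ if $k\ge5$, and $|A|\le2$ if $k\le4$. In Steps 2--4 we prove that
\begin{equation}\label{eq:typical}
\omega(Z)=\tau(Z)+o(1)\quad\text{for every product unitary $Z$ on $A$ with $s(Z)\le1$.}
\end{equation}

\emph{Step 2: a Nash-type inequality.} In the tensor product over $A$, let $\mathcal H_A$ be the sum of the irreducible subspaces of degree exactly $|A|$, and define $\mathcal H_B$ likewise. Since $\psi$ has degree $|A|+|B|$, we have $v\in\mathcal H_A\otimes\mathcal H_B$.

For $w$ in this space with Schmidt decomposition $\sum_is_i\,e_i\otimes f_i$, put $\|w\|_\tr=\sum_is_i$ and $\|w\|_\op=\max_is_i$. Also put $Q_A=\sum_is_i|e_i\rangle\langle e_i|$ and $Q_B=\sum_is_i|f_i\rangle\langle f_i|$. Passing to these square roots of the marginals is a standard device in the theory of amenable representations~\cite{bekka}. For $g\in G$,
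\begin{equation}\label{eq:schmidt}
|\langle w,gw\rangle|\le\sum_{i,j}s_is_j|\langle e_i,ge_j\rangle||\langle f_i,gf_j\rangle|
\le\tfrac12\Tr(Q_AgQ_Ag^\dagger)+\tfrac12\Tr(Q_BgQ_Bg^\dagger).
\end{equation}
Let $D=\binom{\lfloor N/2\rfloor}{|A|}\ge(N/(3k))^{|A|}$. The Haar average of $gQ_Ag^\dagger$ is positive, has trace $\|w\|_\tr$, and has eigenvalue multiplicities at least $D$ by Lemma~\ref{lem:dim}. Its squared Frobenius norm is therefore at most $\|w\|_\tr^2/D$. The constituents of $\End(\mathcal H_A)$ have degree at most $2|A|$, so
\begin{equation}\label{eq:side}
\int\Tr(Q_AgQ_Ag^\dagger)\,d\mu^{*2}(g)\le b_{2|A|}\|w\|^2+\|w\|_\tr^2/D .
\end{equation}

If $k\ge5$, then $|B|\ge|A|$ and the same bound holds for $B$ with the same $D$. Since $1/(2|A|)+1/(2|B|)\ge25/(12k)$, inequality \eqref{eq:envelope} gives $\frac12(b_{2|A|}+b_{2|B|})\le\lambda^2-\delta$, where $\delta=\eps/(24k)$. Integrating \eqref{eq:schmidt} against $\mu^{*2}$ yields
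\begin{equation}\label{eq:nash}
\|Mw\|^2\le(\lambda^2-\delta)\|w\|^2+\|w\|_\tr^2/D\qquad(w\in\mathcal H_A\otimes\mathcal H_B).
\end{equation}
If $k\le4$, the hypothesis on $\Delta_2$ lets us replace $b_{2|A|}$ by $\eta^2$ in \eqref{eq:side}, and $\Tr(Q_BgQ_Bg^\dagger)\le\|w\|^2$. As $(1+\eta^2)/2\le\lambda^2-\delta$, inequality \eqref{eq:nash} holds in this case too.

\emph{Step 3: flattening the eigenvector.} Put $\lambda'=(\lambda^2-\delta)^{1/2}$. By \eqref{eq:nash}, for $y,w\in\mathcal H_A\otimes\mathcal H_B$,
\begin{equation}
|\langle My,w\rangle|\le\|y\|\big(\lambda'\|w\|+D^{-1/2}\|w\|_\tr\big).
\end{equation}
The norms $\|\cdot\|_\tr$ and $\|\cdot\|_\op$ are dual. By convex separation, $My=y'+y''$ with $\|y'\|\le\lambda'\|y\|$ and $\|y''\|_\op\le D^{-1/2}\|y\|$. Moreover $M$ does not increase $\|\cdot\|_\op$, because it is an average of product unitaries.

Iterate this splitting $l=\lceil(2/\delta)\ln(1/\eps)\rceil$ times in $v=\lambda^{-l}M^lv$. We obtain $v'$ with
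\begin{equation}\label{eq:flat}
\|v-v'\|\le(\lambda'/\lambda)^l\le\eps,\qquad
N^{|A|/2}\|v'\|_\op\le l\,2^l(3k)^{k/2}\le2^{k_0^2}.
\end{equation}
The last inequality holds for large $N$, since $k$ and $l$ are $O(k_0)$ for fixed $\eps$.

Let $J$ be least with $16^J\ge k_0^2$, put $R=R_J$, and define
\begin{equation}
h(y)=\sum_{i=R}^{2R}\binom{2R}{i}y^i(1-y)^{2R-i}.
\end{equation}
This is the probability of at least $R$ successes in $2R$ trials. On $[0,1]$ it satisfies $1-2(1-y)\le h(y)\le\min\{1,(4y)^R\}$, by Markov's inequality and a union bound. The absolute values of its coefficients sum to at most $9^R$.

Set $w_j=h_j(M)v'$, where $h_j(y)=h(y)/y^{R_j}$ is a polynomial bounded by $4^{R_j}$ on $[0,1]$. Then $w_{j-1}=M^{r_j}w_j$ and $\|w_j\|\le2\cdot4^{R_j}\le2^{3r_j}$ for $j\ge1$. By \eqref{eq:flat},
\begin{equation}\label{eq:filtered}
\|w_0-v\|\le7\eps,\qquad N^{|A|/2}\|w_J\|_\op\le9^R2^{k_0^2}\le2^{5r_J}.
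\end{equation}

\emph{Step 4: proof of \eqref{eq:typical}.} Let $p$ be the Hermitian real or imaginary part of $Z$. All operators in \eqref{eq:iteration} act only on $A$. Hence $\|q_Jw_J\|\le N^{|A|/2}\|q_J\|_2\|w_J\|_\op$, and the second condition of \eqref{eq:conditions} follows from \eqref{eq:filtered}.

By induction, $p_j$ is an integral of product unitaries of size at most $2^j$ against a complex measure of total variation at most $4^{2^j-1}$. Since $r_J\le16rk_0^2=O(r(\log N)^{2/3})$, we have $2/N\le\eta^{r_J}$ for large $N$. Lemma~\ref{lem:product} then gives
\begin{equation}
\|q_j\|_2\le4^{2^j-1}2^j(2\eta^{r_j})^{1/2}\le2^{-60r_j}\qquad(j\le J).
\end{equation}
By Lemma~\ref{lem:square}, $\|q_0w_0\|\le2^{-4r}$. As $\|q_0\|\le2$, we get $|\omega(\T^rp)-\tau(p)|\le2^{-4r}+14\eps$. By \eqref{eq:move}, $|\omega(\T^rp)-\omega(p)|\le2\sqrt{6r\eps}$. This proves \eqref{eq:typical}.

\emph{Step 5: the contradiction.} Apply Lemma~\ref{lem:classical}(a) with $a=1/(100K\sqrt k)$ and with $3\eps$ in place of $\eps$. Then $\sigma=\sqrt k\,\|x-\1\|_2$ lies in $[1/(200K),1/100]$. Let $Z_i$ apply $x$ to each factor $V$ and $\bar x$ to each factor $\bar V$ in block $S_i$, and put $z_i=Z_i-\1$. These operators commute. From $\tau(Z_i)=(1-\sigma^2/(2k))^{|S_i|}$ we get
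\begin{equation}
\tau(|z_i|^2)\le\sigma^2,\qquad1-\tau(Z_i)^2\ge\frac{\sigma^2|S_i|}{2k}.
\end{equation}
For $i\ne j$ and $e,e'\in\{0,\pm1\}$, the unitary $Z_i^eZ_j^{e'}$ has size at most $\sigma$. Distinct blocks are independent under $\tau$, so \eqref{eq:typical} gives
\begin{equation}
\Var_\omega\Big(\sum_iz_i\Big)\ge\frac{\sigma^2}2-o(1),\qquad\omega(|z_i|^2|z_j|^2)\le\sigma^4+o(1).
\end{equation}
For complex numbers $Z_i=1+z_i$ of modulus one, $|\prod_iZ_i-1-\sum_iz_i|\le\sum_{i<j}|z_i||z_j|$. There are at most $28$ pairs, and hence
\begin{equation}
\Big(\Var_\omega\prod_iZ_i\Big)^{1/2}\ge\frac{\sigma}{\sqrt2}-28\sigma^2-o(1)\ge\frac1{500K}-o(1).
\end{equation}
But $\prod_iZ_i$ is the action of $u$ up to a phase, so the left side is at most $K\sqrt{3\eps}$. This is impossible for small $\eps$.
\end{proof}

\subsection{From Low Degree to All Representations}

For an arbitrary representation we use polynomials in the Lie algebra as observables. We need two standard consequences of the fact that $G$, with the Killing metric, has Ricci curvature $1/4$~\cite{bgl}.

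First, the Casimir eigenvalue of a nontrivial irreducible representation satisfies $\Cas(\psi)\ge1/4$. In this normalization $\Cas(V)\le\Cas(\Ad)=1$. Second, the heat semigroup at time $s$ is a contraction from $L^2(G)$ to $L^q(G)$ when $e^{s/2}\ge q-1\ge1$. Consequently, if $f$ is a sum of Laplace eigenfunctions with eigenvalues at most $4$, then
\begin{equation}\label{eq:hyper}
\|f\|_{L^q}\le q^8\|f\|_{L^2}\qquad(q\ge2).
\end{equation}

For irreducible $\psi$, let $\mathcal P_j\subset\End(\psi)$ be the complex span of products of at most $j$ elements of $\psi(\g)$. It is invariant under conjugation, its constituents have degree at most $2j$, and $\dim\mathcal P_j\le(1+d_\g)^j\le N^{2j}$. If $\{E_i\}$ is a $\tau$-orthonormal basis of $\mathcal P_j$, then $\sum_iE_i^\dagger E_i=(\dim\mathcal P_j)\1$ by Schur's lemma. Thus
\begin{equation}\label{eq:crude}
\|q\|\le N^j\|q\|_2\qquad(q\in\mathcal P_j).
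\end{equation}

\begin{lemma}[Moments of a generator]\label{lem:moments}
Let $\g$ be classical, $N\ge10$, and $\psi$ irreducible. Let $Y\in i\g$ satisfy $\|Y\|\le4$ on $V$ and $\sigma:=\|\psi(Y)\|_2\le1$. Then $\|\psi(Y)\|_q\le Cq^8$ for all $q\ge2$, and
\begin{equation}\label{eq:fourth}
\tau(\psi(Y)^4)\le\frac{(N+8)\|Y\|^2+3N\|Y\|_2^2}{N-2}\,\sigma^2+C\sigma^3 .
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:high}
There are absolute constants $\eps>0$ and $N_0$ such that the following holds for $N\ge N_0$. If $\Lambda(\mu,\cdot)\le\eta$ on all irreducible representations of degree at most $k_0$, then $\Delta(\mu)\ge\eps$.
\end{proposition}

\begin{proof}
Otherwise some nontrivial irreducible $\psi$ contains a unit vector $v$ with $Mv=\lambda v$ and $\lambda\ge1-\eps$. Since $\g$ is simple, $\|\psi(Y)\|_2^2=c_\psi\|Y\|_2^2$ for all $Y\in i\g$, where $c_\psi=\Cas(\psi)/\Cas(V)\ge1/4$.

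Apply Lemma~\ref{lem:classical}(b) with $a=\sigma_0/(2K\sqrt{c_\psi})$, where $\sigma_0$ is a small absolute constant chosen before $\eps$. The resulting $Y$ satisfies
\begin{equation}
\frac{\sigma_0}{4K}\le\sigma:=\|\psi(Y)\|_2\le\sigma_0,\qquad\|Y\|_2\le2\sigma_0,\qquad\|Y\|\le\pi+2\sigma_0 .
\end{equation}
Because $\pi^2<10$, for small $\sigma_0$ and large $N$ inequality \eqref{eq:fourth} gives $\tau(\psi(Y)^4)\le11\sigma^2$.

We apply Lemma~\ref{lem:square} to $p=\psi(Y)^l$ with $1\le l\le8$. Take $w_j=\lambda^{-R_j}v$, and let $J$ be least with $8^J\ge\log_2N$. The twirl contracts all Schatten norms, so $4\|p_{j+1}\|_s\le(4\|p_j\|_{2s})^2$. By Lemma~\ref{lem:moments},
\begin{equation}
\|p_j\|_2\le(4\|p\|_{2^{j+1}})^{2^j}\le2^{C(j+1)2^j}\le2^{r_j}
\end{equation}
once $\eps$ is small. For $j\le J$, the operator $p_j$ lies in $\mathcal P_{8\cdot2^j}$, whose constituents have degree at most $16\cdot2^J\le k_0$. The only invariant elements of $\End(\psi)$ are scalars. Therefore $\|q_j\|_2\le\eta^{r_j}2^{r_j}\le2^{-60r_j}$. By \eqref{eq:crude},
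\begin{equation}
\|q_Jw_J\|\le N^{8\cdot2^J}2^{3r_J}\|q_J\|_2\le2^{11r_J}\|q_J\|_2 .
\end{equation}
Both conditions of \eqref{eq:conditions} hold, so $|\omega(\T^rp)-\tau(p)|\le2^{-4r}$.

Now let $l\le4$. The estimate just proved, applied to $p^2$, gives $\omega(\T^r(p^2))\le C$. By \eqref{eq:jensen}, $\|pv\|^2\le C\lambda^{-2r}\le C$. Cauchy--Schwarz and \eqref{eq:move} then give
\begin{equation}
|\omega(\T^rp)-\omega(p)|\le\int\|\psi(g)v-v\|\big(\|p\psi(g)v\|+\|pv\|\big)\,d\mu^{*r}(g)\le C\sqrt{r\eps}.
\end{equation}
So the first four moments of $\psi(Y)$ under $\omega$ and under $\tau$ agree up to $o(1)$.

Let $y$ be the difference of two independent samples from the law of $\psi(Y)$ under $\omega$. Since $\tau(\psi(Y))=0$,
\begin{equation}
\E y^2=2\sigma^2+o(1),\qquad\E y^4\le22\sigma^2+6\sigma^4+o(1)\le25\sigma^2+o(1).
\end{equation}
For every real $y$ we have $1-\cos y\ge(y^2-y^4/25)/40$. Indeed, the right side is negative for $|y|>5$, while $(1-\cos y)/y^2\ge(1-\cos5)/25>1/40$ for $0<|y|\le5$. Central elements act as phases, so
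\begin{equation}
K^2\eps\ge\Var_\omega\psi(u)=\E(1-\cos y)\ge\sigma^2/40-o(1).
\end{equation}
As $\sigma\ge\sigma_0/(4K)$, this is impossible for small $\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The upper bound is immediate. For the lower bound, we first show that there are absolute constants $\eta_*,\eps_*>0$ such that
\begin{equation}\label{eq:core}
\Delta_2(\mu)\ge1-\eta_*\quad\Longrightarrow\quad\Delta(\mu)\ge\eps_* .
\end{equation}

Let $\g$ be classical with $N$ large. By Proposition~\ref{prop:low}, a fixed convolution power $\mu^{*l}$ satisfies the hypothesis of Proposition~\ref{prop:high}. Since $\Lambda(\mu^{*l},\psi)=\Lambda(\mu,\psi)^l$, this proves \eqref{eq:core}.

Only finitely many algebras remain, so for these the constants may depend on $\g$. Suppose that a nontrivial irreducible $\psi$ has a unit eigenvector $v$ with eigenvalue at least $1-\eps_*$. Apply Lemma~\ref{lem:small} with $\chi=\Ad$ and $a=a_0/\sqrt{\Cas(\psi)}$, for a small constant $a_0$. The kernel of $\Ad$ is the finite center. Hence $u$ is a central element times $e^{iY}$, where $Y\in i\g$ has Killing norm comparable to $a$. Then $\sigma=\|\psi(Y)\|_2$ is comparable to $a_0$.

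The bound \eqref{eq:crude} holds for every $\g$. It gives $\|\psi(Y)\|\le N\sigma$, and we fix $a_0$ so that $N\sigma\le1$. The constituents of $\mathcal P_2$ occur in $V^{\otimes2}\otimes\bar V^{\otimes2}$. So \eqref{eq:move} and \eqref{eq:crude} give, for $l=1,2$,
\begin{equation}
|\omega(\psi(Y)^l)-\tau(\psi(Y)^l)|\le N^2\eta_*+2\sqrt{2\eps_*}.
\end{equation}
For small $\eta_*$ and $\eps_*$ this implies $\Var_\omega\psi(Y)\ge\sigma^2/2$. Since $1-\cos y\ge y^2/3$ on $[-2,2]$, we get $K^2\eps_*\ge\Var_\omega\psi(u)\ge\sigma^2/3$. This fails for small $\eps_*$, and \eqref{eq:core} follows.

Now let $\nu$ be the law of an elementary layer with $\Delta_2(\nu)>0$. Take $m=\lceil\ln(1/\eta_*)/\Delta_2(\nu)\rceil$ and $\mu=(\check\nu*\nu)^{*m}$. Then $\Lambda(\mu,\psi)=\Lambda(\nu,\psi)^{2m}$ for every $\psi$, so \eqref{eq:core} applies and gives
\begin{equation}
1-\Lambda(\nu,\psi)\ge\frac{\eps_*}{2m}\ge c\,\Delta_2(\nu).
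\end{equation}
For fixed $\psi$, the two outer expressions are continuous under weak convergence of $\nu$. The inequality between them therefore holds for all admissible measures.
\end{proof}

\subsection{Proof of Corollary \ref{cor:design}}

\begin{proof}
By Theorem~\ref{thm:main}, $\Lambda(\nu^{*L},\psi)\le\zeta$ for every $\psi$. For the first statement, take $\psi=\phi^{\otimes t}\otimes\bar\phi^{\otimes t}$. The diamond norm of a map on $2^{nt}\times2^{nt}$ matrices is at most $2^{nt}$ times its norm on Hilbert--Schmidt space, which gives the depth bound.

For the second statement, the $t$-th power of the gradient is the Frobenius inner product of $(U_-\rho_\g U_-^\dagger)^{\otimes t}$ with $(\ad_H)^{\otimes t}(U_+^\dagger OU_+)^{\otimes t}$. Replace the averages over $U_-$ and $U_+$ by Haar averages one at a time, using $\psi=\Ad^{\otimes t}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}}

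\begin{proof}
We use the Casimir argument of Refs.~\cite{hlt,fontana}, which is now needed only for the second moment. Let $\psi$ be the complement of the invariant vectors in $V^{\otimes2}\otimes\bar V^{\otimes2}$. For $H\in\g$, the eigenvalues of $iH$ on $V$ lie in an interval of length at most $2\|\ad_H\|$, so $\|\psi(H)\|\le4\|\ad_H\|$.

Averaging $\psi(e^{\theta H_k})$ over a period gives the projector $P_k$ onto $\ker\psi(H_k)$, and
\begin{equation}
\1-P_k\succeq\frac{-\psi(H_k)^2}{16\|\ad_{H_k}\|^2}\succeq\frac{\rK}{16}\cdot\frac{-\psi(H_k)^2}{\|\ad_{H_k}\|_\F^2}.
\end{equation}
The last fractions sum over $k$ to the Casimir operator, which is at least $1/4$. Hence $\Delta_2\ge\delta:=\rK/(64d_\g)$.

The matrix Chernoff bound~\cite{tropp} concerns $m$ independent $D\times D$ matrices between $0$ and $\1$, each with mean at least $\delta\1$. It states that their average is at least $\delta\1/2$, except with probability at most $De^{-m\delta/8}$. Apply it to the sampled matrices $\1-P_k$, with $D\le N^4\le d_\g^4$. For a suitable $C$, the sparse walk has $\Delta_2\ge\delta/2$ with probability at least $1-1/d_\g$. Both walks are admissible, so Theorem~\ref{thm:main} completes the proof.
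\end{proof}

\appendix

\section{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Write $U=g_1\cdots g_m\sim\mu$ with $g_i=W_ie^{s_iX_i}$. We take variances of Hilbert space valued random variables, using $\|\cdot\|_2$ for matrices. The hypotheses give $\Var\chi(U)\ge3/4$ and $\Var(\psi(U)v)\le2\eps$.

\emph{Fixing the generators.} Let $\E_s$ and $\Var_s$ be conditional on all the $X_i$. The matrix $T_i=\E_s\chi(e^{s_iX_i})$ is Hermitian, with eigenvalues of the form $(\sin y)/y\in[-1/3,1]$. Hence $(\1-T_i)^2\preceq2(\1-T_i^2)$. Put $A_i=\chi(W_1)T_1\cdots\chi(W_i)T_i$ and $A_0=\1$, so that $A_m=\E_s\chi(U)$. Revealing the $X_i$ one at a time gives
\begin{align}
\Var A_m&\le\sum_i\E\|A_{i-1}\chi(W_i)(T_i-\E T_i)\|_2^2\le\sum_i\E\|A_{i-1}\chi(W_i)(T_i-\1)\|_2^2\nonumber\\
&\le2\sum_i\E\big(\|A_{i-1}\|_2^2-\|A_i\|_2^2\big)=2\,\E\Var_s\chi(U).
\end{align}
By the law of total variance, $\E\Var_s\chi(U)\ge1/4$. Thus $\Var_s\chi(U)-\Var_s(\psi(U)v)/(16\eps)$ has mean at least $1/8$. We may therefore fix the $X_i$ so that
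\begin{equation}
\Var\chi(U)\ge1/8,\qquad\Var(\psi(U)v)\le16\eps .
\end{equation}

\emph{Case 1: some gate reaches size $a$.} Suppose $\ell(e^{s_0X_i})=a$ for some $i$ and some $s_0\in(0,1]$. Condition on $s_i\le0$, and obtain $U'$ from $U$ by replacing $s_i$ with $s_i+s_0$. The laws of $U$ and $U'$ are then each at most twice the unconditioned law of $U$. Hence $\E\|\psi(U')v-\psi(U)v\|^2\le128\eps$. The element $u=U^{-1}U'$ is always conjugate to $e^{s_0X_i}$, so $\ell(u)=a$, and some outcome has the required properties.

\emph{Case 2: all gates are small.} Otherwise, by continuity, $\ell(e^{sX_i})<a$ for all $i$ and all $|s|\le1$. We use the stopping-time argument of Ottaviani and Hoffmann-J\o rgensen~\cite{hj}. Let $g_i'$ be independent copies of the $g_i$, and put
\begin{equation}
D_{ij}=\|\chi(g_{i+1}\cdots g_j)-\chi(g'_{i+1}\cdots g'_j)\|_2 .
\end{equation}
Then $D_{i-1,i}\le2a$. For $h\le i\le j$, unitary invariance shows that each of $D_{hi},D_{ij},D_{hj}$ is at most the sum of the other two. Also $\E D_{ij}^2=2-2\|\E\chi(g_{i+1}\cdots g_j)\|_2^2$ does not decrease when the interval is enlarged.

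Since $\E D_{0m}^2\ge1/4\ge4a^2$, there is a first $j$ with $\E D_{0j}^2\ge4a^2$. It satisfies $\E D_{0j}^2\le16a^2$. Thus $\Pr(D_{ij}>8a)\le1/4$ for all $i\le j$.

Fix $h$, and consider the event that $i\le j$ is the first index with $D_{hi}>16a$. This event is independent of $D_{ij}$, and together with $D_{ij}\le8a$ it forces $D_{hj}>8a$. Summing over $i$ gives $\Pr(\max_{h<i\le j}D_{hi}>16a)\le1/3$. At the first such index $D_{hi}\le18a$. Restarting there and using independence, we get
\begin{equation}
\Pr(D_{0j}>18al)\le3^{-l}\qquad(l=1,2,\dots).
\end{equation}

In particular $\E D_{0j}^4\le Ca^4$. The Paley--Zygmund inequality and this tail bound show that, for a large absolute $K$, the event $a\le D_{0j}\le Ka$ has probability at least an absolute constant. Let $U'=g'_1\cdots g'_jg_{j+1}\cdots g_m$ and $u=U^{-1}U'$. Then $\ell(u)=D_{0j}$. Since $U'$ has the same law as $U$, we have $\E\|\psi(u)v-v\|^2\le64\eps$. After enlarging $K$, Markov's inequality gives an outcome with both properties.
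\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:classical}]
We have $\|M_{V\otimes\bar V}(\mu)\|_2^2\le\eta^2+N^{-2}\le1/16$. For independent $U,U'\sim\mu$ acting on $V$,
\begin{equation}
\|M_V(\mu)\|_2^2=\E\,\tau(U^\dagger U')\le\big(\E|\tau(U^\dagger U')|^2\big)^{1/2}=\|M_{V\otimes\bar V}(\mu)\|_2\le1/4 .
\end{equation}
So Lemma~\ref{lem:small} applies with either representation.

For $\mathfrak{so}$ and $\mathfrak{sp}$, take $\chi=V$ and let $x$ be the action of $u$. Its trace is real, and $\tau(x)=1-\ell(u)^2/2\ge0$. For $\mathfrak{su}$, take $\chi=V\otimes\bar V$ and choose the phase of $x$ so that $\tau(x)\ge0$. Then $\ell(u)^2=2(1-\tau(x)^2)$ and $\|x-\1\|_2^2=2(1-\tau(x))$. In all cases $a/\sqrt2\le\|x-\1\|_2\le Ka$, which proves (a).

Write $x=e^{i\Theta}$ with $\|\Theta\|\le\pi$. For $\mathfrak{so}$ and $\mathfrak{sp}$, conjugating into a maximal torus shows that we may take $\Theta\in i\g$. In all cases $Y=\Theta-\tau(\Theta)\1$ lies in $i\g$, and $ue^{-iY}$ acts on $V$ as a scalar, so it is central. Finally,
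\begin{equation}
\|\Theta\|_2\le\tfrac\pi2\|x-\1\|_2\le2Ka,\qquad\|Y\|_2^2\ge1-\tau(x)^2\ge\tfrac12\|x-\1\|_2^2\ge a^2/4 .
\end{equation}
Here we used that the variance of $e^{i\theta}$ is at most that of $\theta$. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dim}]
We use standard weight coordinates, and those of $\mathrm U(N)$ in the unitary case~\cite{knapp}. A constituent of a product of $k$ factors has an integer highest weight $\xi$ with $\sum_i|\xi_i|\le k$. A highest weight vector of weight $\xi$ can be formed as a tensor product of wedge vectors, using $\sum_i|\xi_i|$ factors in total. So if the degree is $k$, then $\sum_i|\xi_i|=k$.

Let $\xi'$ be the dominant vector with entries in $\{0,\pm1\}$ that has the same sum of positive entries as $\xi$ and the same sum of negative entries. Then $\xi-\xi'$ is a sum of positive roots, so $\xi'$ is a weight of the representation. It has $k$ nonzero entries among at least $\lfloor N/2\rfloor$ coordinates, and all its permutations are weights too.
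\end{proof}

The last two proofs use the decomposition of the traceless part of $\End(V)$ for $N\ge10$. It is irreducible for $\mathfrak{su}$. For $\mathfrak{so}$ and $\mathfrak{sp}$ it is the sum of two inequivalent irreducible representations, the nontrivial parts of $\wedge^2V$ and $\mathrm{Sym}^2V$. Each component has dimension at least $N^2/4$.

\begin{proof}[Proof of Lemma \ref{lem:product}]
Put $y_i=Z_i-\tau(Z_i)\1$ and $f_i(g)=\tau(y_i^\dagger gy_ig^\dagger)$. Since $\T$ is self-adjoint,
\begin{equation}
\|\T^r(Z)-\tau(Z)\1\|_2^2=\int\Big[\prod_i\big(|\tau(Z_i)|^2+f_i(g)\big)-\prod_i|\tau(Z_i)|^2\Big]d\mu^{*2r}(g).
\end{equation}
Each factor of the first product is the normalized trace of a unitary. All factors therefore have modulus at most one, and the integrand is bounded by $\sum_i|f_i(g)|$.

The function $|f_i|^2$ is a diagonal matrix coefficient of $V^{\otimes2}\otimes\bar V^{\otimes2}$, for a vector of norm $\|y_i\|_2^2$. By Schur orthogonality its Haar mean is at most $4\|y_i\|_2^4/N^2$. Hence $\int|f_i|^2d\mu^{*2r}\le(\eta^{2r}+4/N^2)\|y_i\|_2^4$. The lemma follows from Cauchy--Schwarz and $\|y_i\|_2\le\|Z_i-\1\|_2$.
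\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $e$ be a unit highest weight vector of $\psi$, of weight $\xi$. By Schur's lemma, $\tau$ is the Haar average of the coherent states $\psi(g)e$. Below, $\E$ denotes this average. Let $F_g(s)$ be the cumulant generating function of $\psi(Y)$ in the state $\psi(g)e$, and let $\kappa_j(g)=F_g^{(j)}(0)$.

\emph{Reduction to wedge vectors.} Take the Iwasawa decomposition $e^{sY/2}g=g'e^{H}n$ in the complexified group~\cite{knapp}. Then $F_g(s)=2\xi(H)$, which is linear in $\xi$. Every dominant weight of a classical algebra is a nonnegative real combination of the weights of highest weight vectors of the form $e_1\wedge\dots\wedge e_j\in\wedge^jV$. For $\mathfrak{so}(N)$ with $N$ even, one includes both types of maximal isotropic subspace. Thus $F_g$ is a nonnegative combination, with coefficients independent of $g$, of functions
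\begin{equation}
f(s)=\log\det\big(Pe^{sY}P|_{\operatorname{ran}P}\big),\qquad P=gP_0g^\dagger,
\end{equation}
where $P_0$ is a fixed orthogonal projector on $V$.

Let $P(s)$ project onto $e^{sY/2}\operatorname{ran}P$. Write $Y=\left(\begin{smallmatrix}A&B^\dagger\\B&D\end{smallmatrix}\right)$ with respect to $P(s)$ and $\1-P(s)$, in the unitary frame generated by $[P'(s),P(s)]$. Then $f'=\Tr A$ and $P'=\frac12\left(\begin{smallmatrix}0&B^\dagger\\B&0\end{smallmatrix}\right)$. It follows that $A'=B^\dagger B$, $B'=\frac12(DB-BA)$ and $D'=-BB^\dagger$. Therefore
\begin{align}
f''&=\|B\|_\F^2=\tfrac12\|[Y,P(s)]\|_\F^2,\\
f'''&=\Tr\big(B^\dagger(DB-BA)\big),\\
f''''&=\|DB-BA\|_\F^2-2\Tr\big((B^\dagger B)^2\big)\le\tfrac12\|[Y,[Y,P(s)]]\|_\F^2 .
\end{align}
In particular $|f'''|\le2\|Y\|f''$, and so $|F_g'''|\le8F_g''$.

\emph{All moments.} The functions $\kappa_1$ and $\kappa_2$ are polynomials of degree at most two in the entries of $\Ad_g$. The Casimir operator on $\Ad\otimes\Ad$ is at most $4$, so \eqref{eq:hyper} applies to both. Also $\kappa_2\ge0$ and $\E(\kappa_1^2+\kappa_2)=\sigma^2$. H\"older's inequality and \eqref{eq:hyper} with $q=4$ give $\|\kappa_2\|_{L^2}\le C\|\kappa_2\|_{L^1}$. Hence
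\begin{equation}\label{eq:cumulants}
\|\kappa_1\|_{L^q}\le q^8\sigma,\qquad\|\kappa_2\|_{L^q}\le Cq^8\sigma^2 .
\end{equation}
From $F_g''(s)\le\kappa_2e^{8|s|}$ we get $F_g(s)-s\kappa_1\le2$ at $s=\pm1/(8+\sqrt{\kappa_2})$. In the state $\psi(g)e$, the $q$-th absolute central moment of $\psi(Y)$ is therefore at most $(Cq(8+\sqrt{\kappa_2}))^q$. Averaging over $g$ and using \eqref{eq:cumulants} gives $\|\psi(Y)\|_q\le Cq^8$.

\emph{The fourth moment.} By \eqref{eq:cumulants} and $|\kappa_3|\le8\kappa_2$,
\begin{equation}
\tau(\psi(Y)^4)=\E\big(\kappa_4+4\kappa_1\kappa_3+3\kappa_2^2+6\kappa_1^2\kappa_2+\kappa_1^4\big)\le\E\kappa_4+C\sigma^3 .
\end{equation}
The map $[Y,\cdot]$ preserves each irreducible component of $\End(V)$. By Schur orthogonality and the formulas for $f''$ and $f''''$, we have $\E\kappa_4\le\beta\,\E\kappa_2\le\beta\sigma^2$. Here $\beta$ is the largest ratio $\Tr([Y,\cdot]^4)/\Tr([Y,\cdot]^2)$ over the nontrivial components.

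Let $m_j=\Tr_V(Y^j)$, so that $m_1=0$, $m_2=N\|Y\|_2^2$ and $m_4\le\|Y\|^2m_2$. If $y_i$ are the eigenvalues of $Y$, then those of $[Y,\cdot]$ are $y_i-y_j$ for $\mathfrak{su}$. For the other two types they are $y_i+y_j$, with $i<j$ on one component and $i\le j$ on the other, up to a zero eigenvalue. The ratios are respectively
\begin{equation}
\frac{Nm_4+3m_2^2}{Nm_2}\qquad\text{and}\qquad\frac{(N\mp8)m_4+3m_2^2}{(N\mp2)m_2}.
\end{equation}
Each is at most the coefficient of $\sigma^2$ in \eqref{eq:fourth}.
\end{proof}

\end{document}
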